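# Diffusion Index Forecasting with More Factors than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factors of a Canonical Polyadic (CP) tensor factor model are identified individually, while those of a vector factor model are identified only up to rotation. We ask whether this matters for forecasting, and show that it can reduce the required sample size from the number of factors to its logarithm. Suppose the target depends on $k$ variables among $r$ factors and $p$ observed predictors, where $r$ may far exceed the sample size $T$. Under a condition on the weakest factor strength $s_r$, we estimate all factors in polynomial time from order $\log r$ observations. The estimator needs no warm start, no knowledge of $r$ and no bound on the ratio of strengths. A LASSO on the estimated factors attains the minimax forecast risk $k\log(r+p)/T+s_r^{-2}$, and refitting yields oracle prediction intervals. In the same model, every rotation-invariant forecast, including principal component regression, is asymptotically no better than forecasting zero when $T=o(r)$. We also give a convex procedure that is consistent with no condition on the strengths of the irrelevant factors.

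## 1 Introduction

A diffusion index forecast extracts factors from a large panel and regresses the target on them (Stock and Watson, 2002; Bai and Ng, 2006). The factors of a vector panel are identified only up to rotation. This is usually considered harmless, because a least squares forecast depends on its regressors only through their span.

Chen, Han and Yu (2025), henceforth CHY, extend the method to tensor data, such as bilateral trade flows, using a CP factor model. CP factors are identified up to order and sign, and CHY use this to interpret their estimates as Asian, European and North American trade factors. Identification plays no part in their forecast, however. The number of factors is fixed, every factor enters the regression, and only the non-tensor predictors are penalized.

In this paper, we ask whether identification has any value for forecasting. The question becomes important when factors are weak. If a tensor has $d$ entries with unit error variances, and each factor has squared strength $d^\alpha$, then order $d^{1-\alpha}$ factors are needed to explain a fixed share of the variance. This number can exceed the length of the sample. A given target may depend on only a few such regional or sectoral factors. A rotation destroys that sparsity, but the CP structure preserves it. The difficulty is that when $r>T$ the sample paths of the factors are linearly dependent, and the sample covariance matrix of the vectorized data has rank below $r$.

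We obtain three main results. First, all $r$ factors can be estimated from order $\log r$ observations, with the same leading error term as when the loadings are known. For matrix data, our strength condition is, up to a power of $\log r$, one that CHY already impose for fixed $r$. Second, a LASSO on these estimates is minimax rate optimal and needs only order $k\log(r+p)$ observations. Rotation-invariant methods need order $r$ observations on the same data, and so does every method in the vector factor model. Third, a weighted nuclear norm regression forecasts consistently even when many factors are too weak to estimate. For square matrices, its conditions are necessary up to a logarithm.

Our work connects several literatures. CP factor models are studied by Chang et al. (2023), Han et al. (2024), Chen, Han and Yu (2024), Chang et al. (2026) and Ye and Yau (2026). Chang et al. (2026) allow correlated factors and non-orthogonal loadings, as we do. They take $r$ fixed, and their refinement regresses each factor on all the others, which requires $r<T$. To our knowledge, the existing theory for these time series models does not cover $r>T$. Bai and Ng (2009), Kelly and Pruitt (2015) and Hou, Gao and Tsay (2026) use the target to select or construct factors. Bing et al. (2021) allow a growing number of factors, with risk bounds containing $r/T$.

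In tensor decomposition, uniqueness with two full-rank modes is classical (Leurgans, Ross and Abel, 1993). Noise-robust algorithms include those of Goyal, Vempala and Xiao (2014), whose noise tolerance is an inverse polynomial in the dimension; Anandkumar, Ge and Janzamin (2014), for incoherent components; and Ma, Shi and Steurer (2016), based on sum-of-squares relaxations. We borrow random Gaussian starts from the last two papers. Our search criterion is related to that of Kileel and Pereira (2019). Our refinement modifies the orthogonalization iterations of Han and Zhang (2023) and Chen, Han and Yu (2024). For forecasting we need more than recovery of the components, namely a second-order expansion uniform over all factors. Finally, our bound for invariant rules adapts an argument of Ng (2004) for observed features.

Section 2 presents the model and the estimator. Section 3 gives its properties and the lower bounds. Section 4 treats forecasting without factor estimation, and Section 5 concludes. Proofs are in the appendices.

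### 1.1 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\circ$ for the entrywise product. The $i$th standard basis vector is $\iota_i$. For $M$ of full column rank, $M^\#=M(M^\top M)^{-1}$.

Let $\operatorname{av}$ denote the average over $t$. A *path* is a vector $g=(g_t)_{t\le T}$. We put $\langle g,g'\rangle_T=\operatorname{av}(g_tg'_t)$, with norm $\|g\|_T$. For a sequence of matrices $M=(M_t)$, define
$$
M[g]=\operatorname{av}(g_tM_t),\qquad \|M\|_{rc}=\max\{\|\operatorname{av}(M_tM_t^\top)\|,\|\operatorname{av}(M_t^\top M_t)\|\}^{1/2}.
$$
Writing an average of products as a block row times a block column gives
$$
\|\operatorname{av}(M_tGM'_t)\|\le\|M\|_{rc}\,\|G\|\,\|M'\|_{rc}.\tag{1}
$$
In particular, $\|M[g]\|\le\|M\|_{rc}\|g\|_T$. If $M_t=\operatorname{diag}(g_{1t},\dots,g_{rt})$, then $\|M\|_{rc}=\max_i\|g_i\|_T$.

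The constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the number $\kappa\ge2$ in the assumptions. For matrices, $O(\cdot)$ refers to the spectral norm. Limits are taken as $r,T\to\infty$.

## 2 Model and Estimation

We consider the model of CHY,
$$
y_{t+h}=\beta_0^\top w_t+\beta_1^\top f_t+\epsilon_{t+h},\qquad
\mathcal X_t=\sum_{i=1}^rs_if_{it}\,a_{i1}\otimes\cdots\otimes a_{iK}+\mathcal E_t .
$$
Here $K\ge2$, $w_t\in\mathbb R^p$, the loading vectors have unit length, $\mathbb Ef_{it}^2=1$ and $s_1\ge\dots\ge s_r>0$. The horizon $h\le T/2$ is fixed. Data are observed up to time $T$, so averages in a regression run over $t\le T-h$.

Split the modes into two nonempty groups and unfold $\mathcal X_t$ as an $n_1\times n_2$ matrix,
$$
X_t=\sum_{i=1}^rs_if_{it}\,a_ib_i^\top+E_t .\tag{2}
$$
The vectors $a_i$ and $b_i$ are Kronecker products of the loadings in each group. Let $A=(a_1,\dots,a_r)$ and $B=(b_1,\dots,b_r)$, and let $u_i,v_i$ be the columns of $A^\#,B^\#$. Put $z_t=(w_t^\top,f_t^\top)^\top$, $\beta=(\beta_0^\top,\beta_1^\top)^\top$ and
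$$
n=\max(n_1,n_2),\quad q=p+r,\quad L=\log(er),\quad \ell=\log(eq).
$$

The estimator rests on one observation. Without noise, $X_tv_i=s_if_{it}a_i$, so the vector series $X_tv_i$ is perfectly explained by a single path. If no two factor paths are proportional, no nonzero series $X_tv$ that mixes factors has this property, even when $r>T$. The tuning constants $c_1,C_1,\dots,C_4$ below depend only on $\kappa$.

**Step 1.** Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\operatorname{av}(X_t^\top X_t)$, and let $\hat r$ be the number exceeding $C_1n$. The columns of $P_2$ are the first $\hat r$ unit eigenvectors, the $j$th divided by $\hat\lambda_j^{1/2}$. The columns of $P_1$ are the first $\hat r$ unit eigenvectors of $\operatorname{av}(X_tP_2P_2^\top X_t^\top)$. Set $Y_t=P_1^\top X_tP_2$ and $m_*=\lceil C_2\log(e\hat r)\log\hat\lambda_{\hat r}\rceil$.

**Step 2.** For a path $g$, let $u(g)$ and $v(g)$ be unit vectors maximizing, respectively,
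$$
\frac{\|Y[g]^\top u\|^2}{\operatorname{av}\|Y_t^\top u\|^2}\qquad\text{and}\qquad\frac{\|Y[g]v\|^2}{\operatorname{av}\|Y_tv\|^2}.
$$
Call the second maximum $\chi(g)$. Let $\Phi(g)$ be the path $u(g)^\top Y_tv(g)$, rescaled to unit norm $\|\cdot\|_T$. Draw $\lceil(e\hat r)^{C_3}\rceil$ independent standard Gaussian paths and apply $\Phi$ once to each. Keep the results with $\chi\ge1-c_1$, and apply $\Phi$ to them $m_*$ more times. Retain a maximal subset $g_1,g_2,\dots$ satisfying $|\langle g_i,g_j\rangle_T|\le1-1/(4\kappa)$ for $i\ne j$.

**Step 3.** With $\tilde D_t=\operatorname{diag}(g_{1t},\dots,g_{\hat rt})$, solve the convex program in $\hat r\times\hat r$ matrices
$$
\min_{V,\Lambda}\ \|(Y_tV-\Lambda\tilde D_t)_t\|_{rc}\quad\text{subject to}\quad u(g_i)^\top Y[g_i]V\iota_i=1\ \text{ for all } i .
$$
Set $\hat U=P_1\Lambda^{-\top}$ and $\hat V=P_2V$, with columns $\hat u_i,\hat v_i$.

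**Step 4.** Repeat the following $m_*$ times. Let $\hat f_i$ be the path $\hat u_i^\top X_t\hat v_i$, rescaled to unit norm. Form $\hat A$ and $\hat B$ with columns
$$
\hat a_i=X[\hat f_i]\hat v_i,\qquad \hat b_i=X[\hat f_i]^\top\hat u_i,
$$
and replace $(\hat U,\hat V)$ by $(\hat A^\#,\hat B^\#)$. Compute the final $\hat f_i$ from the last weights. The same weights and rescaling are used for any new observation.

**Step 5.** With $\hat z_t=(w_t^\top,\hat f_t^\top)^\top$ and $\lambda=C_4\sqrt{\ell/T}$, where $\ell$ is computed from $\hat r$, let
$$
\hat\beta\in\arg\min_\theta\ \tfrac12\operatorname{av}(y_{t+h}-\theta^\top\hat z_t)^2+\lambda\|\theta\|_1 .
$$
The forecast is $\hat\beta^\top\hat z_T$. If any step is undefined, the forecast is zero.

**Remark 2.1.** The CC-ISO algorithm used by CHY updates $\hat a_i$ with the top eigenvector of $\operatorname{av}\{(X_t\hat v_i)(X_t\hat v_i)^\top\}$. Step 4 instead multiplies this matrix by $\hat u_i$. No step inverts the sample covariance matrix of the factors. The procedure runs in polynomial time for fixed $\kappa$, but the exponent $C_3$ depends on $\kappa$ and may be large.

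## 3 Asymptotic Properties

We first study the estimated factors, then the forecast, and finally the limits faced by any method.

### 3.1 Estimation of Factors

**Assumption 3.1.**

(i) $A$ and $B$ have full column rank, with singular values in $[1/\kappa,\kappa]$.

(ii) $(E_t)$ is independent of $(z_t,\epsilon_{t+h})_t$. For all fixed matrices $M_t$,
$$\mathbb E\exp\Big(\sum_t\langle M_t,E_t\rangle\Big)\le\exp\Big(\frac{\kappa^2}2\sum_t\|M_t\|_F^2\Big).$$

(iii) $(z_t,\epsilon_{t+h})$ is a centered stationary linear process. Its scalar innovations $\zeta$ are independent, have unit variance, and satisfy $\mathbb Ee^{x\zeta}\le e^{\kappa^2x^2/2}$. The matrix $\Sigma=\mathbb Ez_tz_t^\top$ has unit diagonal, and $\mathbb Ez_t\epsilon_{t+h}=0$. For every $\theta$, the covariance matrix of $(\theta^\top z_t)_{t\le T}$ has norm at most $\kappa\,\theta^\top\Sigma\theta$. That of $(\epsilon_{t+h})_{t\le T}$ has norm at most $\kappa$.

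**Assumption 3.2.** For $i\neq j$, $|\mathbb Ef_{it}f_{jt}|\le1-1/\kappa$. Moreover, $T\ge C_0L$ and $s_r^2\ge C_0nL^4$, where $C_0$ is a sufficiently large constant depending on $\kappa$.

By the Schur product theorem, Assumption 3.1(i) holds when the Gram matrix of the loadings in each mode is within a fixed spectral distance less than one of the identity. This is a uniform version of the condition in CHY. Part (ii) allows unknown cross-sectional and serial correlation and requires no sparsity. Part (iii) allows lags of the target in $w_t$. Our tail conditions are stronger than those of CHY.

For $K=2$, $n$ is the larger dimension of the matrix, and Assumption 3.4(vi) of CHY implies $s_r^2/n\to\infty$. For even $K$ and equal mode sizes, one can take $n=\sqrt d$. Then $s_r^2\asymp d^\alpha$ is allowed for every $\alpha>1/2$, and $r$ may be as large as $\sqrt d$. For $K\ge3$, our strength condition is stronger than the one CHY use together with a warm start.

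With known loadings, one could compute
$$
s_i^{-1}u_i^\top X_tv_i=f_{it}+\bar e_{it},\qquad \bar e_{it}=s_i^{-1}u_i^\top E_tv_i .
$$
Our first theorem compares $\hat f_{it}$ with this infeasible estimator. Define
$$
\eta=\sqrt n/s_r,\qquad\delta=T^{-1/2}+s_r^{-1}.
$$

**Theorem 3.1.** *Suppose Assumptions 3.1 and 3.2 hold. With probability at least $1-C/r$, we have $\hat r=r$ and, after relabeling the estimates,*
$$
\hat f_{it}=H_i(f_{it}+\bar e_{it}+\xi_{it}),\qquad \tfrac12\le|H_i|\le2,
$$
*where, for all $i\le r$,*
$$
\|\bar e_i\|_T\lesssim s_i^{-1},\qquad\|\xi_i\|_T\lesssim L\eta\,\delta^2\lesssim T^{-1}+s_r^{-2}.
$$
*For any given $t$, including $t=T$, $\max_i|\xi_{it}|=O_p(\eta\delta)=o_p(\delta)$.*

The bound $T^{-1}+s_r^{-2}$ is the counterpart of the second-order term in Bai (2003). Here it holds simultaneously for a number of factors that may be exponential in $T$. Neither the assumptions nor the bounds involve $s_1/s_r$. In contrast, Theorem 3.1 of CHY assumes an initial estimate whose required accuracy increases with this ratio.

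### 3.2 Forecast Risk and Prediction Intervals

Let $(X_*,z_*)$ be an independent copy of $(X_T,z_T)$. The risk of a forecasting rule $\hat m$ is
$$
\mathcal R(\hat m)=\mathbb E\big[\{\hat m(X_*,w_*)-\beta^\top z_*\}^2\ \big|\ \text{sample}\big].
$$
We also condition on any auxiliary randomization used to fit the rule.

**Assumption 3.3.** The smallest eigenvalue of $\Sigma$ is at least $1/\kappa$. For some $k\ge1$, $\beta$ has at most $k$ nonzero entries, $\|\beta\|\le\kappa$, and $T\ge C_0k\ell$.

**Theorem 3.2.** *Suppose Assumptions 3.1–3.3 hold, and let $H=\operatorname{diag}(I_p,H_1,\dots,H_r)$. With probability at least $1-C/r$, the rule in Step 5 satisfies*
$$
\mathcal R(\hat m)+\|H\hat\beta-\beta\|^2\lesssim\frac{k\ell}{T}+\frac1{s_r^2}.
$$

The first term is the LASSO rate with observed factors (Bickel, Ritov and Tsybakov, 2009). The second is the cost of reading the factors from one noisy cross-section, and is present even with known parameters. Estimating order $rn$ loading parameters therefore does not change the rate.

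For inference at the actual forecast origin, choose a threshold $t_T$ and let $\hat S=\{j:|\hat\beta_j|>t_T\}$. Regress $y_{t+h}$ on $\hat z_{t,\hat S}$ by least squares. Let $\hat y_{T+h|T}$ be the resulting forecast, and let $\hat\sigma^2$ be its usual heteroskedasticity-robust variance estimate. Let $\hat y^{\,o}_{T+h|T}$ and $\hat\sigma_o^2$ be the same quantities for an oracle that observes the factors and knows the support $S$ of $\beta$.

**Theorem 3.3.** *Suppose Assumptions 3.1–3.3 hold with $k$ fixed, $T/s_r^2\to0$, and $\lambda\ll t_T\ll\min_{j\in S}|\beta_j|$. Then $\mathbb P(\hat S=S)\to1$ and*
$$
\sqrt T(\hat y_{T+h|T}-\hat y^{\,o}_{T+h|T})\to_p0,\qquad T(\hat\sigma^2-\hat\sigma_o^2)\to_p0 .
$$
*Consequently, if $(T\hat\sigma_o^2)^{-1}=O_p(1)$ and the oracle's studentized forecast is asymptotically standard normal, then*
$$(\hat y_{T+h|T}-\beta^\top z_T)/\hat\sigma\to_dN(0,1).$$

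The condition $T/s_r^2\to0$ follows from Assumption 3.2 whenever $T\le r$. With more factors than observations, the ordinary regression interval thus inherits the oracle's validity, and the covariance matrix of $E_t$ need not be estimated.

### 3.3 Lower Bounds and the Value of Identification

Let $\mathcal G(k,s)$ be the following class of models with $K=2$. The entries of $z_t$, $E_t$ and $\epsilon_{t+h}$ are standard normal and mutually independent, also across $t$. The matrices $A,B$ have orthonormal columns, and every $s_i$ equals $s$. The vector $\beta$ has at most $k$ nonzero entries, with $\|\beta\|\le1$. These models satisfy Assumption 3.1.

**Theorem 3.4.** *There is an absolute constant $c>0$ such that the following hold for every rule $\hat m$ and all large $r$.*

*(i) If $k\le\sqrt q$, then*
$$\sup_{\mathcal G(k,s)}\mathbb P\Big(\mathcal R(\hat m)\ge c\min\Big\{1,\frac{k\ell}T+\frac1{s^2}\Big\}\Big)\ge c .$$

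*(ii) If $r\le\min(n_1,n_2)/2$ and $s^2T/\sqrt{n_1n_2}\to0$, then $\sup_{\mathcal G(1,s)}\mathbb P(\mathcal R(\hat m)\ge c)\ge c$.*

Part (i) shows that the rate in Theorem 3.2 is minimax. We use part (ii) in Section 4.

Call a rule *rotation invariant* if its forecast is unchanged when one orthogonal matrix is applied to all of $\operatorname{vec}X_1,\dots,\operatorname{vec}X_T,\operatorname{vec}X_*$. Examples based on the unstandardized vectorized data include ridge regression, partial least squares and principal component regression. The last remains invariant when the target is used to select among the components.

**Theorem 3.5.** *Let $y_{t+h}=f_{1t}+\epsilon_{t+h}$, and let $s>0$ be arbitrary.*

*(i) In every such model in $\mathcal G(1,s)$, every rotation-invariant rule satisfies $\mathbb E\mathcal R(\hat m)\ge1-T/r$.*

*(ii) Replace (2) by the vector factor model $\operatorname{vec}X_t=s\Xi f_t+\operatorname{vec}E_t$, with the same distributions and unknown $\Xi$ satisfying $\Xi^\top\Xi=I_r$. Then every rule satisfies $\sup_\Xi\mathbb E\mathcal R(\hat m)\ge1-T/r$.*

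Forecasting zero has risk one. Hence, when $\log r\ll T\ll r$ and $p=0$, invariant rules asymptotically explain none of the predictable variation, however strong the factors are. Under Assumption 3.2, the forecast of Section 2 asymptotically explains all of it.

## 4 Forecasting without Estimating the Factors

Assumption 3.2 requires every factor to be strong enough to estimate. With many factors, some may be very weak or nearly collinear with others. We now drop Assumptions 3.2 and 3.3.

Let $s,\tau>0$ be known numbers such that $\|\beta\|_1\le\tau$ and $s_i\ge s$ whenever $\beta_{1i}\ne0$. Define
$$
Q=\operatorname{av}(X_t^\top X_t)+(n+s^2)I .
$$
Let $(\hat\theta_0,\hat W)$ minimize $\operatorname{av}(y_{t+h}-\theta_0^\top w_t-\langle W,X_t\rangle)^2$ subject to
$$
\|\theta_0\|_1\le\tau,\qquad\|WQ^{1/2}\|_*\le C_5\,\tau\sqrt{n+s^2}/s ,\tag{3}
$$
where $C_5$ is a large constant depending on $\kappa$. The forecasting rule is $\hat m(X,w)=\hat\theta_0^\top w+\langle\hat W,X\rangle$.

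This is a trace regression (Negahban and Wainwright, 2011) with a weighted nuclear norm, an idea used for matrix completion by Salakhutdinov and Srebro (2010). Its role here comes from the CP structure. A matrix $W$ places the coefficient $s_ia_i^\top Wb_i$ on factor $i$, and (3) bounds the $\ell_1$ norm of these coefficients. The weight $Q$ prevents strong factors from dominating. The program therefore behaves like the constrained LASSO of Greenshtein and Ritov (2004), applied to factors that are never estimated.

**Theorem 4.1.** *Suppose Assumption 3.1 holds and $T\ge C_0\ell$. Put*
$$
\omega=1+\frac{\min(s_1,\sqrt n)}s,\qquad\psi_1=\tau\Big(\omega\sqrt{\frac\ell T}+\sqrt{\frac n{s^2T}}\Big).
$$
*With probability at least $1-C/r$, $\ \mathcal R(\hat m)\lesssim\psi_1+\psi_1^2+\tau^2/s^2$.*

Take $K=2$, $n_1\asymp n_2$ and $\tau\asymp1$. If $s_1\lesssim s$ or $s^2\gtrsim n$, the forecast is consistent whenever
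$$
s\to\infty,\qquad T/\log(r+p)\to\infty,\qquad s^2T/n\to\infty .
$$
By Theorem 3.4, the first two conditions are necessary for uniform consistency. So is $s^2T\gtrsim n$, provided $r\le\min(n_1,n_2)/2$. For arbitrary strengths, it suffices to strengthen the third condition to $s^2T/(n\ell)\to\infty$. We do not know whether this logarithm is needed.

**Remark 4.1.** Write $s^2=d^\alpha$ and $T=d^{\vartheta_T}$, with $\alpha,\vartheta_T>0$ and $p$ polynomial in $d$. For square matrices, Theorem 4.1 gives consistency when $\alpha+\vartheta_T>1/2$. CHY obtain consistent factor estimates in this range given a warm start, fixed $r$, and the condition on every factor. Here only the relevant factors must satisfy it.

## 5 Conclusion

Individual identification of CP factors has forecasting value. When the target depends on a few of many factors, it lowers the required sample size from order $r$ to order $\log r$, and the forecast attains the rate available with known loadings. Our results are theoretical, and we have not studied finite-sample performance. It remains open whether the factor $L^4$ in Assumption 3.2 can be removed, and what the exact minimax rate is in the setting of Section 4.

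## Appendix A: Proofs of Theorems

Define
$$
\phi_i=\frac{f_i}{\|f_i\|_T},\quad D_t=\operatorname{diag}(\phi_{1t},\dots,\phi_{rt}),\quad\bar B=B\operatorname{diag}(s_i\|f_i\|_T),\quad W_0=\sum_i\frac{\beta_{1i}}{s_i}u_iv_i^\top ,
$$
where $f_i$ denotes the path of factor $i$. Then $X_t=AD_t\bar B^\top+E_t$ and $\operatorname{av}(D_t^2)=I$. For any $M$ with $r$ columns and $r$ singular values of order one,
$$
\operatorname{av}\|MD_tx\|^2\asymp\|x\|^2 .\tag{4}
$$

For the upper bounds we work on the events of Lemmas B.1 and B.2. For Theorem 3.1, Lemma B.2 is applied to $f_t$ alone. The constant $C_0$ is chosen last, and no implied constant depends on it. Under Assumption 3.2, $L^2\eta\le C_0^{-1/2}$ can therefore be made as small as needed.

### Proof of Theorem 3.1

Let $A_\perp,B_\perp$ be orthonormal bases of the complements of the column spaces of $A,B$.

*Analysis of Step 1.* By (4), the matrix obtained by stacking the blocks $T^{-1/2}AD_t\bar B^\top$ has rank $r$, and its $r$th singular value is at least $cs_r$. Since $\|E\|_{rc}\lesssim\sqrt n$, Weyl's inequality gives $\hat\lambda_r\gtrsim s_r^2$ and $\hat\lambda_{r+1}\lesssim n$. Hence $\hat r=r$ for a suitable $C_1$, and $\|P_2\|\lesssim s_r^{-1}$.

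Put $B'=P_2^\top\bar B$, so that $X_tP_2=AD_tB'^\top+E_tP_2$. The last sequence has $rc$-norm $O(\eta)$. By construction, $\operatorname{av}\|X_tP_2x\|^2=\|x\|^2$. Thus (4) shows that $B'$ has singular values of order one. Applying (4) again, the $r$th eigenvalue of $\operatorname{av}(X_tP_2P_2^\top X_t^\top)$ is at least $c$. Therefore
$$
P_1P_1^\top\preceq C\operatorname{av}(X_tP_2P_2^\top X_t^\top),\qquad P_2P_2^\top\preceq\hat\lambda_r^{-2}\operatorname{av}(X_t^\top X_t).
$$
Since $A_\perp^\top X_t=A_\perp^\top E_t$ and $X_tB_\perp=E_tB_\perp$, it follows that
$$
\|A_\perp^\top P_1\|+s_r\|B_\perp^\top P_2\|\lesssim\eta .\tag{5}
$$
In particular, $A'=P_1^\top A$ has singular values of order one. We have obtained
$$
Y_t=A'D_tB'^\top+E'_t,\qquad\|A'^{\pm1}\|+\|B'^{\pm1}\|\lesssim1,\qquad\|E'\|_{rc}\lesssim\eta .\tag{6}
$$

*Analysis of Step 2.* Write $\operatorname{dist}_i(g)=\min_\pm\|g\pm\phi_i\|_T$. By Lemma B.4(b), there is a constant $\nu_0>0$ such that, for unit paths with $\operatorname{dist}_i(g)\le\nu_0$,
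$$
\operatorname{dist}_i(\Phi(g))\le\tfrac12\operatorname{dist}_i(g)+C\eta .
$$
By Lemma B.4(a), we can choose $c_1$ so that every unit path with $\chi\ge1-c_1$ lies in one of these neighborhoods. Since $2^{-m_*}\le s_r^{-1}\le\eta$, every path that is kept ends within $O(\eta)$ of some $\pm\phi_i$.

We next show that every factor is found. Condition on the data and fix $i$. For a standard Gaussian path $g$, write $\sqrt Tg=\zeta\phi_i+g^\perp$, where $\zeta\sim N(0,1)$ is independent of the orthogonal component $g^\perp$. For $r\times r$ matrices, Theorem 4.1.1 of Tropp (2015) states that
$$\mathbb E\Big\|T^{-1/2}\sum_tg_tY_t\Big\|\le\|Y\|_{rc}\sqrt{2\log(2r)}.$$
Jensen's inequality then gives $\mathbb E\|Y[g^\perp]\|\lesssim\sqrt L$. By Markov's inequality, independence and the Gaussian tail, for any constant $\nu>0$,
$$
\|Y[\sqrt Tg/\zeta]-Y[\phi_i]\|=\|Y[g^\perp]\|/|\zeta|\le\nu
$$
with probability at least $(er)^{-C(\nu)}$.

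Up to sign, $\Phi$ is invariant to rescaling its argument. For small $\nu$, Lemma B.4 shows that such a start passes the test and enters the neighborhood of $\pm\phi_i$. With $C_3=C(\nu)+1$, the probability of missing some factor is at most $re^{-er}$. By Lemma B.2(a), the final selection retains exactly one path per factor. The signs of these paths affect only signs of columns in Step 3. We may therefore assume
$$
\|\tilde D-D\|_{rc}=\max_i\|g_i-\phi_i\|_T\lesssim\eta .\tag{7}
$$

*Analysis of Step 3.* This step converts the bounds for individual paths into a spectral norm bound, losing a factor $L$ rather than $\sqrt r$. Put $M_1=B'^\top V$, $M_2=A'^{-1}\Lambda$ and $F_t=D_tM_1-M_2D_t$. Then
$$
Y_tV-\Lambda\tilde D_t=A'F_t+E'_tV+\Lambda(D_t-\tilde D_t).\tag{8}
$$
The $i$th constraint reads $x_i^\top M_1\iota_i=1$, where, by (6), (7) and Lemma B.4(b),
$$
x_i=B'^{-1}Y[g_i]^\top u(g_i)=D[\phi_i]A'^\top u(g_i)+O(\eta)=\alpha_i\iota_i+O(\eta),\qquad|\alpha_i|\asymp1 .
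$$
Thus some bounded diagonal choice $M_1=M_2$ is feasible. It has $F=0$, so the optimal value is $O(\eta)$.

At an optimum, let $\bar m=1+\|M_1\|+\|M_2\|$. By (8), $\|F\|_{rc}\lesssim\eta\bar m$. With $\mathcal S(M)=\operatorname{av}(D_tMD_t)$, inequality (1) gives
$$
M_1-\mathcal S(M_2)=\operatorname{av}(D_tF_t)=O(\eta\bar m),\qquad\mathcal S(M_1)-M_2=\operatorname{av}(F_tD_t)=O(\eta\bar m).
$$
Since $\mathcal S$ is a contraction, $M_j-\mathcal S^2(M_j)=O(\eta\bar m)$ for $j=1,2$. Lemma B.3 bounds the off-diagonal parts of $M_1$ and $M_2$ by $CL\eta\bar m$. Since $\mathcal S$ preserves diagonals, their diagonals differ by $O(\eta\bar m)$. The constraints give $\alpha_i(M_1)_{ii}=1+O(\eta\bar m)$.

It follows that $\bar m\lesssim1+L\eta\bar m$, so $\bar m\lesssim1$. Consequently, each of
$$
A^\top\hat U=M_2^{-\top},\qquad\bar B^\top\hat V=M_1\tag{9}
$$
is within $O(L\eta)$ of a diagonal matrix whose entries have absolute values of order one.

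*Analysis of Step 4.* Let $\mathsf A=(A,A_\perp)$ and $\mathsf B=(\bar B,s_rB_\perp)$. Let $J=(I_r,0)^\top$, with the number of rows determined by context. Then
$$
X_t=\mathsf A(JD_tJ^\top+N_t)\mathsf B^\top,\qquad N_t=\mathsf A^{-1}E_t\mathsf B^{-\top}.
$$
We have $\|\mathsf A^{-1}\|\lesssim1$ and $\|\mathsf B^{-1}\|\lesssim s_r^{-1}$. Put $\mu=(1+\sqrt{n/T})/s_r$, so that $\mu\le\min(\delta,2\eta)$. Lemma B.1 gives
$$
\begin{gathered}
\|N\|_{rc}\lesssim\eta,\qquad\|(x^\top N_tx')_t\|_T\lesssim\mu\|x\|\|x'\|,\\
\|\operatorname{av}(N_tJD_t)\|+\|\operatorname{av}(N_t^\top JD_t)\|\lesssim\eta\delta .
\end{gathered}\tag{10}
$$

Rescaling columns of $\hat U,\hat V$ only rescales columns of later iterates. For the analysis, we may thus normalize
$$
\mathsf A^\top\hat U=J+G_1,\qquad\mathsf B^\top\hat V=J+G_2,
$$
so that $J^\top G_1$ and $J^\top G_2$ have zero diagonal. Let $\gamma=\max(\|G_1\|,\|G_2\|)$. Initially $\gamma\lesssim L\eta$, by (5) and (9). At any iterate,
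$$
\hat u_i^\top X_t\hat v_i=\phi_{it}+\sum_{j\le r,\,j\ne i}(G_1)_{ji}(G_2)_{ji}\phi_{jt}+\iota_i^\top(J+G_1)^\top N_t(J+G_2)\iota_i .\tag{11}
$$
By Cauchy–Schwarz, the coefficients in the middle sum have $\ell_1$ norm at most $\gamma^2$.

Suppose $\gamma$ is below a small constant, and let $\hat D_t=\operatorname{diag}(\hat f_{1t},\dots,\hat f_{rt})$. Equations (10) and (11) give $\|\hat D-D\|_{rc}\lesssim\gamma^2+\mu$. All the paths have unit norm, so
$$\operatorname{av}(D_t\hat D_t)=I+O\big((\gamma^2+\mu)^2\big).$$
Put $\varrho=\gamma^2+\eta\gamma+\eta\delta$. By (1) and (10),
$$
\begin{aligned}
\mathsf A^{-1}\hat A&=\operatorname{av}\{(JD_tJ^\top+N_t)(J+G_2)\hat D_t\}\\
&=J\operatorname{av}(D_t\hat D_t)+J\mathcal S(J^\top G_2)+\operatorname{av}(N_tJD_t)+O\{(\gamma+\eta)(\gamma^2+\mu)+\eta\gamma\}\\
&=J\{I+\mathcal S(J^\top G_2)\}+O(\varrho).
\end{aligned}
$$
In the same way, $\mathsf B^{-1}\hat B=J\{I+\mathcal S(J^\top G_1)\}+O(\varrho)$. Apply Lemma B.5, expand the inverse, and restore the column normalization. The next iterate satisfies
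$$
G_1^+=-J\,\mathcal S(J^\top G_2)^\top+O(\varrho),\qquad G_2^+=-J\,\mathcal S(J^\top G_1)^\top+O(\varrho).\tag{12}
$$
The upper blocks of both remainders have zero diagonal, because those of the other terms do.

Let $\mathcal L$ be the linear part of (12). By Lemma B.3, all its powers have norm at most one, and $\|\mathcal L^{m_0}\|\le1/4$ for some $m_0\lesssim L$. There are constants $C',c'$ such that every $\bar\gamma\in[C'L\eta\delta,c'/L]$ satisfies
$$
Cm_0(4\bar\gamma^2+2\eta\bar\gamma+\eta\delta)\le\bar\gamma/4,
$$
where $C$ is the constant in (12).

Suppose $\gamma\le\bar\gamma$ at the start of a block of $m_0$ iterations. Iterating (12) shows by induction that $\gamma\le2\bar\gamma$ throughout the block, and that $\gamma\le\bar\gamma/2$ at its end. The initial value is below $c'/L$, since $L^2\eta$ is small. As $\eta\delta\ge s_r^{-2}$, after $O(\log s_r)$ blocks and at all later iterates,
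$$
\gamma\lesssim L\eta\delta .\tag{13}
$$
Thus $m_*$ iterations suffice when $C_2$ is large.

Finally, $(N_t)_{ii}=\bar e_{it}/\|f_i\|_T$. Rescaling (11) gives the asserted expansion, with $|H_i|\in[1/2,2]$ and
$$
\|\xi_i\|_T\lesssim\gamma^2+\mu\gamma\lesssim L\eta\delta^2,\qquad|\xi_{it}|\lesssim\gamma^2\max_j|f_{jt}|+\gamma\|E_t\|/s_r .
$$
For given $t$, $\max_j|f_{jt}|=O_p(\sqrt L)$ and $\|E_t\|=O_p(\sqrt n)$. Since $\delta\sqrt L\lesssim1$ and $L^2\eta\le1$, the second bound is $O_p(\eta\delta)$. The bound on $\bar e_i$ follows from Lemma B.1(d). ∎

### Proof of Theorem 3.2

Put $\lambda_0=\sqrt{\ell/T}$, $\psi=\sqrt k\lambda_0+s_r^{-1}$ and $\tilde z_t=H^{-1}\hat z_t=z_t+\Delta_t$. The first $p$ entries of $\Delta_t$ are zero, and the others are $\bar e_{it}+\xi_{it}$. For $\theta\in\mathbb R^q$, let $\theta_1$ denote its last $r$ entries. Since $\sqrt r\le\eta s_r$,
$$
\delta^2\|\theta_1\|_1\lesssim\|\theta\|_1/T+\|\theta\|/s_r .\tag{14}
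$$
Theorem 3.1, (14) and Lemmas B.1(d) and B.2(c) give, for all $\theta$,
$$
\|\theta^\top\Delta\|_T\lesssim\eta\|\theta\|+\lambda_0\|\theta\|_1,\qquad|\langle\epsilon,\theta^\top\tilde z\rangle_T|\lesssim\lambda_0\|\theta\|_1+\|\theta\|/s_r .\tag{15}
$$
Moreover, $\sum_i\beta_{1i}\bar e_{it}=\langle W_0,E_t\rangle$ and $\|W_0\|_F\lesssim s_r^{-1}$. Lemma B.1(d) and (14) therefore give $\|\beta^\top\Delta\|_T\lesssim\psi$.

Let $\vartheta=H\hat\beta-\beta$. Comparing the objective at $\hat\beta$ and at $H^{-1}\beta$ yields
$$
\tfrac12\|\vartheta^\top\tilde z\|_T^2\le\langle\epsilon-\beta^\top\Delta,\vartheta^\top\tilde z\rangle_T+\lambda\big(4\sqrt k\|\vartheta\|-\tfrac12\|\vartheta\|_1\big).
$$
For large $C_4$, (15) and Young's inequality imply
$$
\|\vartheta^\top\tilde z\|_T^2+\lambda_0\|\vartheta\|_1\lesssim\psi^2+\psi\|\vartheta\| .\tag{16}
$$
Put $x=(\vartheta^\top\Sigma\vartheta)^{1/2}$, so that $\|\vartheta\|\le\sqrt\kappa\,x$. Lemma B.2(b), (15) and (16) give
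$$
x\lesssim(\psi^2+\psi x)^{1/2}+\psi^2+\psi x+\eta x .
$$
Since $\psi$ and $\eta$ are small, $x\lesssim\psi$. By (16), also $\|\vartheta\|_1\lesssim\psi^2/\lambda_0$.

Identity (11) also holds for the new observation, with $\phi_{j*}=f_{j*}/\|f_j\|_T$. In its normalization, $\|\hat U\|\lesssim1$ and $\|\hat V\|\lesssim s_r^{-1}$. Hence $\|\hat U\operatorname{diag}(\theta_1)\hat V^\top\|_F\lesssim\|\theta\|/s_r$. By Assumption 3.1(ii), (13) and (14), the conditional root mean square of $\theta^\top\Delta_*$ is at most
$$
C(\gamma^2\|\theta_1\|_1+\|\theta\|/s_r)\lesssim\|\theta\|_1/T+\|\theta\|/s_r .
$$
At $\theta=\beta+\vartheta$ this is $O(\psi)$. The forecast error is $\vartheta^\top z_*+(\beta+\vartheta)^\top\Delta_*$, so $\mathcal R\lesssim\psi^2$. ∎

### Proof of Theorem 3.3

Theorem 3.2 gives $\|H\hat\beta-\beta\|\lesssim\lambda$ with probability tending to one. Hence $\mathbb P(\hat S=S)\to1$.

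The least squares forecast and its variance estimate are invariant to rescaling the regressors, so we may use $\tilde z_{t,S}$. For $j\in S$, Theorem 3.1 and $T/s_r^2\to0$ give
$$
\|\Delta_j\|_T=o_p(T^{-1/2}),\qquad\Delta_{jT}=o_p(T^{-1/2}),\qquad\max_t|\Delta_{jt}|=o_p(1).
$$
By Cauchy–Schwarz, the sample moments in the two sets of normal equations differ by $o_p(T^{-1/2})$. The inverse of the oracle's Gram matrix is $O_p(1)$, by Lemma B.2(b). The coefficients, and then the forecasts, therefore differ by $o_p(T^{-1/2})$.

The middle matrix in the robust variance estimate is an average of polynomials of degree four in $(z_{t,S},y_{t+h})$. These variables have bounded fourth moments. Uniform $o_p(1)$ changes in the regressors and coefficients thus change this matrix by $o_p(1)$. This proves the variance claim, and Slutsky's theorem gives the last assertion. ∎

### Proof of Theorem 3.4

(i) Fix $A$ and $B$. When $\beta^\top z_t=f_{1t}$, every rule has
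$$\mathcal R\ge\operatorname{Var}(f_{1*}\mid X_*)=(1+s^2)^{-1}.$$

For the other term, put $\hat\theta=\mathbb E[z_*\hat m\mid\text{sample}]$, or zero if $\hat m$ is not square integrable. This is an estimator of $\beta$, and Bessel's inequality gives $\mathcal R\ge\|\hat\theta-\beta\|^2$.

For $k\le q/4$, there are at least $\exp\{ck\log(q/k)\}$ binary vectors with $k$ ones and pairwise Hamming distances at least $k/2$ (Massart, 2007, Lemma 4.10). Multiply them by $a$, where $a^2=c'\min(\ell/T,1/k)$. The Kullback–Leibler divergence between any two of the resulting sample distributions is at most $Tka^2\le c'k\ell$. Since $\log(q/k)\asymp\ell$, Fano's inequality applies for small $c'$. Under one of these distributions, $\|\hat\theta-\beta\|^2\ge ka^2/8$ with probability at least $1/2$. The larger of the two lower bounds proves (i).

(ii) Let $\beta^\top z_t=f_{1t}$ and $m_j=\lfloor n_j/2\rfloor$. Draw $a_1$ and $b_1$ as independent normalized random sign vectors on the first $m_1$ and $m_2$ coordinates. Fix the other loadings on the remaining coordinates. We compare this mixture with the model in which the first component is deleted from $X_1,\dots,X_T,X_*$.

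Condition on all the $z_t$, $z_*$ and $\epsilon_{t+h}$, and put $x=s^2(\sum_tf_{1t}^2+f_{1*}^2)$. Let $a_1',b_1'$ be independent copies of $a_1,b_1$. For $x^2<m_1m_2$, the conditional chi-square divergence is
$$
\mathbb Ee^{x\langle a_1,a_1'\rangle\langle b_1,b_1'\rangle}-1\le\mathbb Ee^{x^2\langle a_1,a_1'\rangle^2/(2m_2)}-1\le\Big(1-\frac{x^2}{m_1m_2}\Big)^{-1/2}-1 .
$$
This tends to zero in probability. The total variation distance between the two joint laws of the observations and $f_{1*}$ therefore tends to zero.

After the deletion, $f_{1*}$ is independent of everything observed. Jensen's inequality, and the symmetry and unimodality of the normal law, give under the mixture
$$
\mathbb E\min(\mathcal R,1)\ge\mathbb E\min\{(\hat m-f_{1*})^2,1\}\ge\mathbb E\min(f_{1*}^2,1)-o(1).
$$
The right side is bounded away from zero, which proves (ii). ∎

### Proof of Theorem 3.5

Write $\operatorname{vec}X_t=s\Xi f_t+\operatorname{vec}E_t$ with a fixed $\Xi$ having orthonormal columns. First let $\beta_0=0$ and let $\beta_1$ be uniform on the unit sphere. Let $\beta^\perp$ be the component of $\beta_1$ orthogonal to the $T$ factor vectors in the sample.

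Condition on all factors, predictors and errors, and on $\beta_1-\beta^\perp$. The forecast is then determined, while $\beta^\perp$ is symmetrically distributed. Every rule therefore has average risk at least
$$
\mathbb E(f_*^\top\beta^\perp)^2=\mathbb E\|\beta^\perp\|^2\ge1-T/r .\tag{17}
$$

For an orthogonal $r\times r$ matrix $O$, the matrix $\Xi O\Xi^\top+I-\Xi\Xi^\top$ is orthogonal. Applied to the data, it turns the model with coefficient $\beta_1$ into the model with coefficient $O\beta_1$ and factors $Of_t$. The target is unchanged. An invariant rule thus has the same expected risk at every unit $\beta_1$, and (17) proves (i).

The model with loadings $\Xi O$ and coefficient $\iota_1$ is equivalent to the model with loadings $\Xi$ and coefficient $O\iota_1$. Averaging over uniformly distributed $O$ proves (ii). ∎

### Proof of Theorem 4.1

Let $\mathsf S=\operatorname{diag}(s_i)$. By (4) and Lemma B.1(a), for every $v$,
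$$
\|\mathsf SB^\top v\|\lesssim(\operatorname{av}\|X_tv\|^2)^{1/2}+\sqrt n\|v\|\lesssim\|Q^{1/2}v\| .
$$
Since also $Q\succeq(n+s^2)I$, we obtain $\|\mathsf SB^\top Q^{-1/2}\|\lesssim\min\{1,s_1/\sqrt{n+s^2}\}$.

Let $\theta_1(W)$ be the diagonal of $A^\top WB\mathsf S$, so that
$$\langle W,X_t\rangle=\theta_1(W)^\top f_t+\langle W,E_t\rangle .$$
The $\ell_1$ norm of the diagonal of a matrix is at most its nuclear norm. Every $W$ satisfying (3) therefore has
$$
\|\theta_1(W)\|_1\lesssim\tau\omega,\qquad\|W\|_*\lesssim\tau/s .\tag{18}
$$
The singular value decomposition of $W$ and Lemma B.1(b),(c) then give
$$
\|\langle W,E\rangle\|_T\lesssim\psi_1+\tau/s,\qquad|\operatorname{av}(\epsilon_{t+h}\langle W,E_t\rangle)|\lesssim\psi_1 .\tag{19}
$$

Since $X_tv_i=s_if_{it}a_i+E_tv_i$, we have $\|Q^{1/2}v_i\|\lesssim s_i+\sqrt{n+s^2}$. As $s_i\ge s$ whenever $\beta_{1i}\neq0$, the pair $(\beta_0,W_0)$ is feasible for large $C_5$. It satisfies $\theta_1(W_0)=\beta_1$.

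Let $\vartheta=(\hat\theta_0^\top,\theta_1(\hat W)^\top)^\top-\beta$. By (18), $\|\vartheta\|_1\lesssim\tau\omega$. Comparing the two objective values gives
$$
\|\vartheta^\top z+\langle\hat W,E\rangle\|_T^2\le\|\langle W_0,E\rangle\|_T^2+2\big\langle\epsilon,\ \vartheta^\top z+\langle\hat W-W_0,E\rangle\big\rangle_T .
$$
By (19) and Lemma B.2(c), $\|\vartheta^\top z\|_T^2\lesssim\psi_1+\psi_1^2+\tau^2/s^2$. Lemma B.2(b) gives the same bound for $\vartheta^\top\Sigma\vartheta$.

The forecast error is $\vartheta^\top z_*+\langle\hat W,E_*\rangle$. Its second term has conditional mean square at most $\kappa^2\|\hat W\|_F^2\lesssim\tau^2/s^2$, which completes the proof. ∎

## Appendix B: Lemmas and Proofs

Lemmas B.1 and B.2 hold for averages over $t\le T$ and over $t\le T-h$, with the same proofs.

**Lemma B.1.** *Suppose Assumption 3.1 holds and $T\ge L$. Condition on $(z_t,\epsilon_{t+h})_t$, with all factor paths nonzero. With probability at least $1-C/r$:*

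*(a) $\|E\|_{rc}\lesssim\sqrt n$.*

*(b) $\|(x^\top E_tx')_t\|_T\lesssim(1+\sqrt{n/T})\|x\|\|x'\|$ for all $x,x'$.*

*(c) The matrices $\operatorname{av}(E_t\bar B^\#D_t)$, $\operatorname{av}(E_t^\top A^\#D_t)$ and $\operatorname{av}(\epsilon_{t+h}E_t)$ have norms at most $C\sqrt{n/T}$ times $\|\bar B^\#\|$, $1$ and $\|\epsilon\|_T$, respectively.*

*(d) For each $W\in\{W_0,u_1v_1^\top,\dots,u_rv_r^\top\}$,*
$$\|\langle W,E\rangle\|_T\lesssim\|W\|_F,\qquad|\operatorname{av}(\epsilon_{t+h}\langle W,E_t\rangle)|\lesssim\sqrt{L/T}\,\|\epsilon\|_T\|W\|_F .$$

*Proof.* Each quantity is the supremum of a multilinear form over at most three unit spheres. Suppose their dimensions sum to at most $m$, and each value of the form is sub-Gaussian with scale $O(\varsigma)$. The supremum is at most twice the maximum over a product of $1/6$-nets, which has at most $13^m$ points. It is therefore $O(\varsigma\sqrt{m+L})$, except with probability $2e^{-2L}$.

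Assumption 3.1(ii) supplies the scales. After dividing by the stated norms, $\varsigma=T^{-1/2}$ in every case. For example, for unit $x,x'$, the form $\operatorname{av}(x^\top E_t\bar B^\#D_tx')$ has squared scale of order
$$T^{-2}\sum_t\|\bar B^\#D_tx'\|^2\le\|\bar B^\#\|^2/T.$$
We may take $m=n+nT$ in (a), $m=2n+T$ in (b), $m=2n$ in (c), and $m=T$ or $m=1$ in (d). Since $L\le\min(n,T)$, a union bound over the $O(r)$ quantities finishes the proof. The same argument gives $\|E_t\|=O_p(\sqrt n)$ for each $t$. ∎

**Lemma B.2.** *Suppose Assumption 3.1(iii) holds and $T\ge C_0\ell$. With probability at least $1-C/q$:*

*(a) $3/4\le\|f_i\|_T\le5/4$ for all $i$. Under Assumption 3.2, also $|\langle\phi_i,\phi_j\rangle_T|\le\rho:=1-1/(2\kappa)$ for $i\ne j$.*

*(b) $(\theta^\top\Sigma\theta)^{1/2}\lesssim\|\theta^\top z\|_T+\sqrt{\ell/T}\,\|\theta\|_1$ for all $\theta$.*

*(c) $\|\epsilon\|_T\lesssim1$ and $\|\operatorname{av}(z_t\epsilon_{t+h})\|_\infty\lesssim\sqrt{\ell/T}$.*

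*Proof.* Let $x$ be a path that is linear in the innovations, with covariance matrix at most $\varsigma^2I$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013), extended to infinite sums by truncation, gives
$$
\mathbb P\big(\big|\|x\|_T^2-\mathbb E\|x\|_T^2\big|>a\varsigma^2\big)\le2e^{-cTa^2},\qquad0<a\le1 .
$$
Applying this to $\epsilon$ and to $z_j\pm\epsilon$, with a union bound, proves (c).

Fix a small constant $c_*\le1/4$, and let $m=\lfloor c'T/\ell\rfloor\ge2$ with $c'$ small. On each $m$-dimensional coordinate subspace, take a $1/4$-net of the unit sphere of the seminorm defined by $\Sigma$. If $m>q$, use the whole space. A union bound over at most $(9q)^m$ points gives
$$
\big|\|\theta^\top z\|_T^2-\theta^\top\Sigma\theta\big|\le c_*\,\theta^\top\Sigma\theta
$$
for all $m$-sparse $\theta$. Vectors with one or two nonzero entries give (a).

For (b), we use the transfer argument of Oliveira (2016). The matrix $M=\operatorname{av}(z_tz_t^\top)-\Sigma/2$ has diagonal entries at most one, and its quadratic form is nonnegative on $m$-sparse vectors. Consider a random vector equal to $\|\theta\|_1\operatorname{sgn}(\theta_j)\iota_j$ with probability $|\theta_j|/\|\theta\|_1$. Let $\theta'$ be the average of $m$ independent copies. Then
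$$
0\le\mathbb E\,\theta'^\top M\theta'\le(1-1/m)\,\theta^\top M\theta+\|\theta\|_1^2/m ,
$$
which proves (b). ∎

The remaining lemmas are deterministic. They use the notation of the proof of Theorem 3.1 and the conclusions of Lemma B.2(a).

**Lemma B.3.** *The map $\mathcal S$ preserves diagonals and is a contraction in the spectral norm. If $M$ has zero diagonal, then*
$$\|\mathcal S^m(M)\|\le\min(1,\sqrt r\rho^m)\|M\|.$$
*For any $M$, its off-diagonal part has norm at most $CL\|M-\mathcal S^2(M)\|$.*

*Proof.* The contraction property follows from (1). Also $\mathcal S(M)=\Omega\circ M$, where $\Omega_{ij}=\langle\phi_i,\phi_j\rangle_T$. For $M$ with zero diagonal, this gives
$$\|\mathcal S^m(M)\|\le\rho^m\|M\|_F\le\sqrt r\rho^m\|M\|.$$
For general $M$, the off-diagonal part equals $\sum_{m\ge0}\mathcal S^{2m}(M-\mathcal S^2(M))$. The result follows because $\sum_m\min(1,\sqrt r\rho^{2m})\lesssim L$. ∎

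**Lemma B.4.** *Suppose (6) holds with $\eta$ small.*

*(a) For every unit path $g$,*
$$c\min_i\operatorname{dist}_i(g)^2-C\eta\le1-\chi(g)\le C\min_i\operatorname{dist}_i(g)^2+C\eta .$$

*(b) Let $g$ be any path with $\|Y[g]-Y[\phi_i]\|\le\nu\le c$. Then $A'^\top u(g)$ and $B'^\top v(g)$ each have the form $\alpha\iota_i+O(\nu+\eta)$ with $|\alpha|\asymp1$. Moreover, $\operatorname{dist}_i(\Phi(g))\lesssim\nu^2+\eta$.*

*Proof.* Let $Y_t^0=A'D_tB'^\top$, $\Gamma=\operatorname{av}(Y_t^\top Y_t)$ and $\Gamma_0=\operatorname{av}(Y_t^{0\top}Y_t^0)$. Both matrices have eigenvalues of order one, and $\Gamma-\Gamma_0=O(\eta)$. The formula $\Gamma^{-1/2}=\frac2\pi\int_0^\infty(\Gamma+a^2I)^{-1}da$ gives $\Gamma^{-1/2}-\Gamma_0^{-1/2}=O(\eta)$.

Hence $Z_t=Y_t\Gamma^{-1/2}$ and $Z_t^0=Y_t^0\Gamma_0^{-1/2}$ satisfy $\|Z-Z^0\|_{rc}\lesssim\eta$. By definition, $\chi(g)=\|Z[g]\|^2$, and $\Gamma^{1/2}v(g)$ is proportional to a top right singular vector of $Z[g]$.

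For a unit path $g$ and a unit vector $x$, put $\bar x=B'^\top\Gamma_0^{-1/2}x$. Then $\|\bar x\|\asymp1$ and
$$
1-\|Z^0[g]x\|^2=\operatorname{av}\big\|A'(D_t-g_tD[g])\bar x\big\|^2\asymp\sum_j\bar x_j^2\big(1-\langle\phi_j,g\rangle_T^2\big).\tag{20}
$$
Minimizing over $x$ proves (a).

Now take $g=\phi_i$ in (20). The right side vanishes when $\bar x$ is proportional to $\iota_i$. It is at least $c(1-\rho^2)$ on the hyperplane $\bar x_i=0$. By the Courant–Fischer theorem, the top singular value of $Z^0[\phi_i]$ is one, and the second is at most $1-c$.

For the path in (b), $Z[g]-Z^0[\phi_i]=O(\nu+\eta)$. The Davis–Kahan theorem proves the assertion for $v(g)$, and transposition proves it for $u(g)$. Rescale these two vectors so that $(A'^\top u)_i=(B'^\top v)_i=1$. Then
$$
u^\top Y_tv=\phi_{it}+\sum_{j\ne i}(A'^\top u)_j(B'^\top v)_j\phi_{jt}+u^\top E'_tv .
$$
By Cauchy–Schwarz, the middle term has path norm $O((\nu+\eta)^2)$. The last has path norm $O(\eta)$. Normalizing the path proves (b). ∎

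**Lemma B.5.** *Suppose $\mathsf B^{-1}\hat B$ has upper $r\times r$ block $M_1$ and lower block $M_2$, with $\|M_1-I\|\le1/2$ and $\|M_2\|\le1$. Then*
$$\mathsf B^\top\hat B^\#=JM_1^{-\top}+O(\|M_2\|).$$
*The same holds for $\mathsf A$ and $\hat A$.*

*Proof.* We have $\hat B=\bar BM_1+s_rB_\perp M_2$, and the two terms have orthogonal ranges. Thus $\hat B^\top\hat B\succeq cs_r^2I$. The lower block of $\mathsf B^\top\hat B^\#$ is
$$V_2=s_r^2M_2(\hat B^\top\hat B)^{-1}=O(\|M_2\|).$$
Since $\hat B^\top\hat B^\#=I$, its upper block is $M_1^{-\top}(I-M_2^\top V_2)$. This proves the claim. For $\hat A$, replace $s_r$ by one. ∎
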